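# Computational Limits of Linear Trading Positions with Sparse Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ linear trading position on $N$ assets has about $2rN$ parameters instead of $N^2$. Given unlimited time, a trader can match the best such position over $T$ periods with log-wealth regret $O(rN\log T)$. We show that efficient traders can lose this whole saving. Under a known hardness conjecture for mixtures of two Gaussians, every polynomial-time strategy, linear or not, has regret $N^{2-o(1)}$ against a single principal portfolio once $T\ge N^5$. The exponent $5$ is sharp: averaging positions under a nuclear-norm penalty is efficient and has regret $O(rN+(r^2NT)^{1/3})$. We prove unconditionally that this cube-root rate is minimax optimal for the nuclear-norm relaxation. For markets with no dominant direction, we determine the efficient rank-one regret exponent at every polynomial horizon, under the same conjecture. We also obtain a cryptographic separation and a quadratic gap for the Sharpe ratio.

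## 1 Introduction

A linear trading position (LTP) is a matrix $L$ that turns signals $S_t\in\mathbb R^N$ into holdings $L^\top S_t$ and earns $S_t^\top LR_{t+1}$. Kelly, Malamud and Pedersen [1] decompose the optimal LTP into rank-one principal portfolios (PPs) and keep the first few. Lai and Yang [2] replace this manual choice by a nuclear-norm penalty, which gives the LTP with sparse spectrum (LTPSS). They suggest nonlinear positions as a next step. Both approaches rely on a position with few PPs being easier to learn than a general one.

However, it has not been known how much of this advantage an algorithm can collect. The nuclear norm is only a surrogate for the rank, and its standard guarantees need well-conditioned data. A better penalty or a nonlinear rule might recover the full advantage in every market.

**Importance of running time:** with $25$ assets, a general LTP has $625$ parameters and a single weighted PP has $49$. A trader who spreads capital over a fine grid of all PPs pays for learning $49$ parameters, but the grid is exponentially large. We ask which of the two counts an efficient trader pays for.

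There are three **main difficulties. 1.** A strategy need not hold low-rank positions, so the hardness of rank minimization does not apply to it. **2.** A hard market must hide a profitable PP from spectral methods, although every observation $S_tR_{t+1}^\top$ has rank one. **3.** The standard efficient bounds, $\sqrt T$ and $N^2\log T$, cross near $T=N^4$, which turns out to be the wrong threshold.

Our contributions are as follows. **1.** We give an efficient strategy with regret $O(rN+(r^2NT)^{1/3})$. This rate is optimal for the relaxation, and at rank one no other convex penalty improves it under averaging (Theorems 2 and 4). **2.** We prove a conditional quadratic gap between efficient and unrestricted traders, with signals equal to lagged returns as in [1, 2] (Theorem 6). Under a cryptographic assumption, a gap already opens just after $T=N^2$ (Theorem 7). **3.** We exhibit i.i.d. markets where $O(N)$ observations suffice for a constant Sharpe ratio, while efficient learners need $N^{2-o(1)}$. For statistical-query learners this holds unconditionally (Theorem 8).

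| Markets | Horizon | Unlimited time | Polynomial time |
|---|---|---|---|
| All | $T\le N^2$ | $\sqrt T$ | $\sqrt T$ |
| All | $N^2\le T\le N^5$ | $N$ | between $\max\{N,T^{2/5}\}$ and $(NT)^{1/3}$ |
| All | $T\ge N^5$ | $N$ | $N^2$ |
| Balanced | $T\ge N$ | $\min\{\sqrt{T/N},N\}$ | $\min\{\sqrt{T/N},N^2\}$ |

*Table 1: Optimal regret against one PP when $T$ is a fixed power of $N$, up to factors $N^{o(1)}$. Lower bounds exceeding the third column use Assumption A and hold for infinitely many $N$.*

## 2 Preliminaries and Related Works

### 2.1 Linear Trading Positions and Regret

A *market* is a sequence $(S_t,R_{t+1})_{t\le T}$ with $\|S_t\|\le1$ and $\|R_{t+1}\|\le\rho:=1/9$. It is a *momentum market* if $S_t=R_t/\rho$. It is *balanced* if
$$\sum_tS_tS_t^\top\preceq\frac TN I,\qquad \sum_tR_{t+1}R_{t+1}^\top\preceq\rho^2\frac TN I .$$
Write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The feasible set of [1, 2] is $\Omega:=\{L\in\mathbb R^{N\times N}:\|L\|_2\le1\}$. Define
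$$\Omega_r:=\{L\in\Omega:\operatorname{rank}L\le r\},\qquad \Omega_r^*:=\{L\in\Omega:\|L\|_*\le r\}.$$
The second set is the convex hull of the first. LTPSS maximizes the average past return minus $\eta\|L\|_*$ over $\Omega$.

A fixed LTP has wealth $W(L):=\prod_t(1+S_t^\top LR_{t+1})$. A *strategy* sees the past and $S_t$, and chooses holdings with $\|w_t\|\le\|S_t\|$. These are exactly the holdings available from $\Omega$. The choice may be randomized and nonlinear. With $\hat W:=\prod_t(1+w_t^\top R_{t+1})$, the regret against a class $\mathcal C$ is
$$\operatorname{Reg}(\mathcal C):=\sup_{\text{markets}}\Big(\sup_{L\in\mathcal C}\log W(L)-\mathbb E\log\hat W\Big).$$
A strategy is *efficient* if it runs in time polynomial in $N$ and $T$. We suppress rounding to polynomially many bits. The letters $c,C$ denote positive constants.

### 2.2 Existing Bounds

**Upper bounds.** Universal portfolios divide capital among all comparators [3], and they extend to side information [4]. Every $L\in\Omega_r$ equals $UV^\top$ for two $N\times r$ contractions. Dividing capital over $1/T$-nets for the two factors gives
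$$\operatorname{Reg}(\Omega_r)\le 2rN\log(3T)+1\tag{1}$$
in exponential time. Among efficient methods, online gradient descent gives $O(\sqrt{rT})$, and averaging over all of $\Omega$ gives $O(N^2\log T)$ [5]. On balanced markets, matrix multiplicative weights give
$$\operatorname{Reg}(\Omega_1^*)=O\big(\sqrt{(T/N)\log N}+\log N\big).\tag{2}$$
This type of bound appears in [6, 7], and its proof is recalled in Supplementary A.3. In batch estimation, nuclear-norm penalties achieve error of order $rN/T$ under restricted curvature conditions [8].

**Lower bounds.** The closest results concern sparse vectors. Zhang, Wainwright and Jordan [9] separate efficient from unrestricted estimators whose output must be sparse. Buhai et al. [10] and Kelner et al. [11] allow arbitrary outputs. They turn an unlabelled planted problem into a regression problem by withholding one coordinate, and we adapt this idea by withholding a vector's length. We know of no earlier separation of order $N$ versus $N^2$ for unrestricted prediction against rank-one bilinear forms.

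### 2.3 Hardness Assumptions

For a unit vector $u\in\mathbb R^n$, let $P_u$ be the law of
$$x=au+(I-uu^\top)g,\qquad a=\sqrt{1-1/n}\;s+z/\sqrt n,\tag{3}$$
where $g\sim\mathcal N(0,I_n)$, $z\sim\mathcal N(0,1)$ and the fair sign $s$ are independent. This is a mixture of two Gaussians with a common covariance. Under $\mathbb P$, we draw $u$ uniformly and then sample independently from $P_u$. Under $\mathbb Q$, the samples are standard Gaussian.

**Assumption A.** *For every $\varepsilon>0$, no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ using $n^{2-\varepsilon}$ samples with both error probabilities tending to zero.*

This is the testing form, at noise level $n^{-1/2}$, of the conjecture of Davis, Díaz and Wang [12]. It is supported by low-degree and statistical-query lower bounds [12, 13, 14]. Lattice reduction beats the quadratic barrier for exponentially small noise [15], but is not known to do so at this noise level.

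Assumption A also excludes tests with constant power and false-alarm probability $o(1/\log n)$. Indeed, we can rotate $\lceil\log n\rceil$ batches independently, which makes them independent instances, and accept if any batch is accepted.

**Assumption B($\gamma$)** (learning parity with noise). *Let $s,x\in\{0,1\}^d$ be uniform, and let $y=(-1)^{s^\top x}$, flipped with probability $1/10$. No algorithm running in time $2^{d^\gamma}$ distinguishes samples $(x,y)$ with a common $s$ from uniform samples with constant advantage.*

The best known running time for this problem is $2^{O(d/\log d)}$ [16].

## 3 Methodology

### 3.1 Averaging under the Nuclear-Norm Penalty

We keep the penalty of LTPSS and replace maximization by averaging. Dalalyan et al. [17] studied the same prior in batch regression. Step 3 below is the constraint reduction of [18].

**Algorithm.** Let $\pi_1$ have density proportional to $e^{-\eta\|L\|_*}$ on $2\Omega$. In period $t$:

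1. Compute $\bar L_t\in2\Omega$ within expected Frobenius distance $1/T$ of the mean of $\pi_t$. Set $\bar w_t:=\bar L_t^\top S_t$.
2. Hold the projection $w_t$ of $\bar w_t$ onto the ball of radius $\|S_t\|$.
3. Set $g_t:=R_{t+1}/(1+w_t^\top R_{t+1})$. If $w_t=\bar w_t$, let $\tilde g_t:=g_t$. Otherwise let $\tilde g_t:=g_t-(g_t^\top\nu)_+\nu$, where $\nu:=\bar w_t/\|\bar w_t\|$.
4. Set $\pi_{t+1}\propto(1+\ell_t)\pi_t$, where $\ell_t(L):=S_t^\top(L-\bar L_t)\tilde g_t$.

We have $\|\tilde g_t\|\le\|g_t\|\le1/8$, so $|\ell_t|\le1/2$ on $2\Omega$. Each $\pi_t$ is log-concave, and its log-density is computable and polynomially Lipschitz. Its support lies between Frobenius balls of radii $2$ and $2\sqrt N$. Hence Step 1 takes polynomial time by log-concave sampling [19].

**Lemma 1.** *Let $Z$ have density proportional to $e^{-\eta\|Z\|_*}$ on $\mathbb R^{N\times N}$. Then $\mathbb E\|Z\|_F^2\le2N^3/\eta^2$. If $\eta\ge6N$, then $\Pr(Z\in\Omega)\ge1/2$.*

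The proof is in Supplementary A.1.

**Theorem 2.** *If $\eta\ge6N$, then for every market and every $L\in\Omega$,*
$$\log W(L)-\mathbb E\log\hat W\le\eta\|L\|_*+\frac{NT}{8\eta^2}+1 .$$
*In particular, $\eta=\max\{6N,(NT/4r)^{1/3}\}$ gives*
$$\operatorname{Reg}(\Omega_r)\le\operatorname{Reg}(\Omega_r^*)\le6rN+(r^2NT)^{1/3}+1 .$$

*Proof.* Put $z=L^\top S_t$. We first check that $g_t^\top(z-w_t)\le\ell_t(L)$. This is immediate if $w_t=\bar w_t$. Otherwise, $\bar w_t-w_t$ is a positive multiple of $\nu$, which settles the case $g_t^\top\nu\le0$. If $g_t^\top\nu>0$, then $\tilde g_t\perp\nu$ and $\nu^\top(z-w_t)\le0$, so
$$\ell_t(L)=\tilde g_t^\top(z-w_t)\ge g_t^\top(z-w_t).$$
Consequently,
$$\log\frac{W(L)}{\hat W}=\sum_t\log\big(1+g_t^\top(L^\top S_t-w_t)\big)\le\sum_t\log(1+\ell_t(L)).\tag{4}$$

Let $c_t:=\int(1+\ell_t)\,d\pi_t$. Step 1 gives $\mathbb E\sum_t\log c_t\le1/8$. Let $Z$ have law $\pi_1$ conditioned on $\Omega$. Restrict the integral below to $L+\Omega$, and use the triangle inequality and $\pi_1(\Omega)\ge1/2$:
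$$\prod_tc_t=\int\prod_t(1+\ell_t)\,d\pi_1\ge\tfrac12e^{-\eta\|L\|_*}\,\mathbb E_Z\prod_t(1+\ell_t(L+Z)).\tag{5}$$
Write $\delta_t:=S_t^\top Z\tilde g_t$. The law of $Z$ is invariant under left and right orthogonal transformations. Thus $\mathbb E_Z\delta_t=0$, and Lemma 1 gives
$$\mathbb E_Z\delta_t^2\le\frac{\mathbb E_Z\|Z\|_F^2}{64N^2}\le\frac N{16\eta^2}.$$
The second derivative of $\log(1+x)$ is at least $-4$ for $x\ge-1/2$. Therefore
$$\mathbb E_Z\log(1+\ell_t(L+Z))\ge\log(1+\ell_t(L))-\frac N{8\eta^2}.$$
Take logarithms in (5), apply Jensen's inequality, and combine with (4). The first claim follows because $\log2+1/8<1$. The second follows by substitution. ∎

### 3.2 Markets Built from Labelled Vectors

Let $(\phi_i,y_i)$ be random pairs with $\|\phi_i\|\le1$ and $y_i=\pm1$. Fix an odd integer $K$. Each pair generates an *episode* of $K+2$ periods in a momentum market that starts from $S_1=0$:

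- The first return is $\pm\rho\phi_i$, with a fair sign.
- The next $K$ returns satisfy $R_{t+1}=\epsilon_tR_t$. The signs $\epsilon_t$ are uniform subject to their majority being $y_i$.
- The last return is zero.

Episodes are independent given the pairs. Unused periods have zero returns.

**Lemma 3.** *Let $L\in\Omega$ be drawn jointly with the pairs, before the signs, and put $b_i:=\rho\sqrt K\,\phi_i^\top L\phi_i$. Let $G$ be the log gain of any strategy over a fixed set of $m$ episodes.*

*(a) For some $\kappa\in[1/2,1]$ depending only on $K$, we have $\mathbb E\log W(L)\ge\sum_i(\kappa\,\mathbb E y_ib_i-\mathbb Eb_i^2)$.*

*(b) Suppose the labels of these $m$ episodes are independent fair signs, independent of all vectors and all other labels. Then $\mathbb Ee^G=1$.*

*(c) For any labels and $\delta>0$, if $\mathbb EG\ge\delta m$, then $\Pr(G\ge\delta m/2)\ge\delta/2-1/m$.*

*Proof.* **Part (a):** In episode $i$, the position $L$ earns $\epsilon_tb_i/\sqrt K$ in each middle period and zero otherwise. Use $\log(1+x)\ge x-x^2$ and $\sum_t\epsilon_t=y_i|\sum_t\epsilon_t|$. The absolute value is independent of the pairs and of $L$. Its mean is $\kappa\sqrt K$, where $\kappa\ge1/\sqrt3$ by Hölder's inequality with the second and fourth moments.

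**Part (b):** A fair majority makes all $K$ signs independent and fair. Each factor of $e^G$ then has conditional mean one.

**Part (c):** Given the pairs, the signs in these episodes have density at most $2^m$ relative to fair signs. Hence $\mathbb Ee^G\le2^m$, which implies $\mathbb E(G-m)_+\le1$. Now take expectations in
$$G\le\delta m/2+m\mathbf 1\{G\ge\delta m/2\}+(G-m)_+.\qquad∎$$

### 3.3 Optimality of the Cube-Root Rate

**Theorem 4.** *There are absolute constants $c,C$ such that:*

*(a) If $CrN^2\le T\le N^5/r^2$, every strategy has $\operatorname{Reg}(\Omega_r^*)\ge c(r^2NT)^{1/3}$.*

*(b) If $CN^2\le T\le N^5$, every mixture $\hat W=\int W(L)\,d\pi(L)$ with a log-concave prior $\pi$ on $2\Omega$ has $\operatorname{Reg}(\Omega_1)\ge c(NT)^{1/3}$.*

The proof is in Supplementary A.2. Part (a) matches Theorem 2 up to a constant. Part (b) shows that averaging under a different convex penalty cannot help, even against a single PP.

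## 4 Hardness Results

### 4.1 Quadratic Gap in Log-Wealth

For a standard Gaussian vector, length and direction are independent. Under $P_u$ we have $(u^\top x)^2\approx1$, so the direction predicts the length through a quadratic form. We show the direction to the trader and let the length decide between momentum and reversal.

Given a sample $x$, draw an independent $x'\sim\mathcal N(0,I_n)$ and set
$$\omega:=\frac x{\|x\|},\qquad\phi:=\frac{(\omega,\,n^{-1/2})}{\sqrt2}\in\mathbb R^{n+1},\qquad y:=\operatorname{sign}(\|x'\|-\|x\|).\tag{6}$$
The unit vectors $u^\pm:=(u,\pm1)/\sqrt2$ satisfy
$$(\phi^\top u^+)(\phi^\top u^-)=\frac h{4n^{3/2}},\qquad h:=n^{3/2}\big((u^\top\omega)^2-1/n\big).\tag{7}$$

**Lemma 5.** *Under $\mathbb Q$, the label $y$ is fair and independent of $\phi$. Under $P_u$, as $n\to\infty$,*
$$\mathbb Eyh\to\sqrt{2/\pi},\qquad\mathbb Eh^2\to6,\qquad\mathbb E\,y\operatorname{sign}h\to\tfrac2\pi\arcsin\tfrac1{\sqrt6}>\tfrac14 .$$

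*Proof.* Under $\mathbb Q$, the two lengths are i.i.d. and independent of $\omega$. Under $P_u$, $\|x\|^2$ is $a^2$ plus an independent $\chi^2_{n-1}$ variable, and
$$h=\frac n{\|x\|^2}\Big(\sqrt n\,(a^2-1)-\frac{\|x\|^2-n}{\sqrt n}\Big).$$
By (3) and the central limit theorem, $(h,y)$ converges in law to $(2\zeta-\sqrt2\xi,\operatorname{sign}(\xi'-\xi))$, where $\zeta,\xi,\xi'$ are independent standard Gaussians. Both factors in $h$ have bounded eighth moments for large $n$, so the required moments converge. The Gaussian $2\zeta-\sqrt2\xi$ has variance $6$ and correlation $1/\sqrt6$ with $\xi'-\xi$. This gives the three limits. ∎

**Theorem 6.** *Suppose Assumption A holds. Fix $\alpha,\varepsilon>0$ and let $T=\lfloor N^\alpha\rfloor$. Every efficient strategy satisfies the following for infinitely many $N$.*

*(a) On momentum markets, $\operatorname{Reg}(\Omega_1)\ge N^{-\varepsilon}\min\{T^{2/5},N^2\}$.*

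*(b) If $\alpha>3$, then on balanced momentum markets, $\operatorname{Reg}(\Omega_1)\ge N^{-\varepsilon}\min\{\sqrt{T/N},N^2\}$.*

*Proof.* We may assume $\varepsilon<1$. Suppose a strategy violates one of the bounds for all large $N$. We construct a test for every large $n$.

**Parameters.** For (a), let $k=1$, and take the least $N\ge n+1$ with $T\ge3n^5$. For (b), take the least $N\ge n+1$ with $T\ge3N^3n^2$, and let $k=\lfloor N/(n+1)\rfloor$.

In both cases, $N$ and $T$ are polynomial in $n$, and $T\ge3k^3n^5$. By minimality of $N$, the minimum in the statement is $O(kn^2)$. Set
$$m:=\lfloor n^{2-\varepsilon/2}\rfloor,\qquad K:=2k^2n^3+1 .$$
Then the strategy's regret is $o(km)$, and $km(K+2)\le T$.

**A profitable PP.** Draw $k$ independent instances of $\mathbb P$, with directions $u_1,\dots,u_k$ and $m$ samples each. Apply (6), placing the vectors of instance $j$ in the $j$-th block of $n+1$ coordinates. Build the market of Section 3.2.

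Let $U^\pm$ be the concatenation of the vectors $u_j^\pm/\sqrt k$, padded with zeros, and put
$$L:=\frac{6kn^{3/2}}{5\sqrt K}\,U^+(U^-)^\top\in\Omega_1 .$$
By (7), $b_i=h_i/30$ in every episode. Since $\sqrt{2/\pi}/60-6/900>1/200$, Lemmas 3(a) and 5 give $\mathbb E\log W(L)\ge km/200$ for large $n$.

**Balance in case (b).** The law $P_u$ is isotropic and sub-Gaussian with an absolute constant. By [20, Theorem 4.6.1] and the lower tail of the $\chi^2$ law, every block satisfies
$$\sum_ix_ix_i^\top\preceq CmI,\qquad\min_i\|x_i\|^2\ge n/2,$$
except with probability $e^{-cn}$. Also $\phi\phi^\top\preceq\operatorname{diag}(\omega\omega^\top,1/n)$. Hence
$$\Big\|\sum_tS_tS_t^\top\Big\|_2\le(K+1)\frac{2Cm}n=O(N^2n^{2-\varepsilon/2})\le\frac TN$$
for large $n$. The condition on returns follows from $R_{t+1}=\rho S_{t+1}$. Log-wealths are at most $T$ in absolute value, so the exceptional event changes expectations by $o(1)$.

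**The test.** The regret bound now gives $\mathbb E\log\hat W\ge km/400$ in both cases.

Given $m$ samples of unknown origin, choose $j\le k$ uniformly and use them as instance $j$. Generate the other instances from $\mathbb P$, build the market, and run the strategy. Accept if its log gain $G$ during block $j$ is at least $m/800$. This takes polynomial time.

Under $\mathbb P$ we have $\mathbb EG\ge m/400$. Lemma 3(c), whose proof can be averaged over $j$, gives power at least $1/800-1/m$. Under $\mathbb Q$, Lemmas 5 and 3(b) give false-alarm probability at most $e^{-m/800}$. This contradicts Assumption A. ∎

Combining Theorems 2 and 6, under Assumption A, **an efficient strategy can guarantee regret $N^{2-\Omega(1)}$ against one PP exactly when $\alpha<5$.** For $\alpha\ge5$, a rank constraint gives no polynomial improvement over competing with all of $\Omega$.

On balanced markets, part (b) matches the better of (2) and $O(N^2\log T)$. There, efficient regret against $\Omega_1$ has the same exponent as against its convex hull.

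### 4.2 Onset of the Gap

Theorem 6 exceeds (1) only for $\alpha>5/2$. A smaller gap appears as soon as the range $T\le N^2$ ends.

**Theorem 7.** *Suppose Assumption B($\gamma$) holds for some $\gamma\in(1/2,1)$. Fix $\alpha>2$ and $0<\tau<2-1/\gamma$, and let $T=\lfloor N^\alpha\rfloor$. On momentum markets, every efficient strategy has*
$$\operatorname{Reg}(\Omega_1)\ge N\exp\big((\log N)^\tau\big)$$
*for infinitely many $N$.*

The proof is in Supplementary A.4. One factor of the PP decodes noisy parities, with rare but very large errors. The other factor switches off trading in the groups of episodes where an error occurs.

### 4.3 Sharpe Ratio

Let $N=n+1$ and draw $u$ uniformly. Consider i.i.d. periods $(S,R)=(\phi,\rho y\phi)$, generated from $P_u$ by (6). A *learner* uses past periods to output a map $w(S)$. An efficient learner must output a map that can be evaluated in polynomial time. Its out-of-sample Sharpe ratio $\mathrm{SR}$ is the mean of $w(S)^\top R$ divided by its standard deviation, with $0/0:=0$.

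A *statistical-query learner of precision $m$* [21] sees no observations. It adaptively submits functions $f(S,R)\in[0,1]$ and receives $p=\mathbb Ef$ up to an error of $\max\{1/m,\sqrt{p(1-p)/m}\}$. This models rules built from moments known to sampling accuracy, such as the prediction matrix.

**Theorem 8.** *Fix $\varepsilon,\delta\in(0,1)$.*

*(a) For large $n$, some position in $\Omega_1$ has $\mathrm{SR}>1/3$. With unlimited time, $O(N)$ observations give $\mathrm{SR}\ge1/5$ with probability at least $0.99$.*

*(b) Under Assumption A, no efficient learner using $n^{2-\varepsilon}$ observations has $\Pr(\mathrm{SR}\ge\delta)\ge\delta$ for all large $n$.*

*(c) Consider any statistical-query learner of precision $n^{2-\varepsilon}$ making at most $\exp(n^{\varepsilon/3})$ queries. Unconditionally, there are valid answers under which $\Pr(\mathrm{SR}\ge\delta)\to0$.*

*Proof.* **Part (a):** The return of $u^+(u^-)^\top$ is proportional to $yh$. By Lemma 5, its Sharpe ratio tends to $\sqrt{2/\pi}/\sqrt{6-2/\pi}>1/3$.

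The classifiers $f_v(\omega)=\operatorname{sign}((v^\top\omega)^2-1/n)$ are given by unions of two halfspaces, so their VC dimension is $O(n)$. By Lemma 5 and uniform convergence, maximizing the empirical mean of $yf_v$ over $O(n)$ observations finds $v$ with $\mathbb Eyf_v\ge1/5$, with probability at least $0.99$. Since $\|\phi\|$ is constant, $w=f_v(\omega)\phi$ has $\mathrm{SR}\ge1/5$.

**Part (b):** Evaluate the learned map on $J=\lceil n^{1/4}\rceil$ fresh periods, obtaining returns $X_j$. Accept if
$$Y:=\frac{\sum_jX_j}{(\sum_jX_j^2)^{1/2}}\ge J^{1/5}.\tag{8}$$
Under $\mathbb Q$, the signs of the $X_j$ are fair given their magnitudes. Thus $\mathbb EY^2\le1$, and the false-alarm probability is at most $J^{-2/5}$.

If $\mathrm{SR}\ge\delta$, rescale so that $\mathbb EX_j^2=1$. Then $\mathbb EX_j\ge\delta/2$. By Chebyshev's and Markov's inequalities, $\sum_jX_j\ge\delta J/4$ and $\sum_jX_j^2\le J^{3/2}$ with probability $1-o(1)$. These imply (8) for large $n$. The test would therefore have constant power, contradicting Assumption A.

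Part (c) is proved in Supplementary A.5. ∎

## 5 Conclusion

A sparse spectrum lowers the statistical cost of learning an LTP from $N^2$ to $rN$. Averaging under the nuclear norm collects part of this saving in polynomial time, at a rate that is optimal for the relaxation. Under Assumption A, neither another penalty nor a nonlinear rule improves the rank-one regret exponent on balanced markets, and the saving disappears in the worst case at $T=N^5$.

There are three limitations. The lower bounds for general efficient algorithms are conditional. They use constructed markets and make no claim about the data sets in [2]. Finally, for unrestricted markets with $N^2<T<N^5$, our bounds differ by up to a factor $N^{1/6}$, and the exact exponent remains open.

## A Supplementary Material

### A.1 Proof of Lemma 1

The unordered singular values of $Z$ have density proportional to
$$\prod_{i<j}|\sigma_i^2-\sigma_j^2|\,e^{-\eta\sum_i\sigma_i}$$
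on $(0,\infty)^N$. By homogeneity, $\mathbb E\sum_i\sigma_i=N^2/\eta$. Following the method of [22], integrate by parts along $\sum_i\sigma_i^2\partial_i$:
$$\eta\,\mathbb E\sum_i\sigma_i^2=2\,\mathbb E\Big[\sum_i\sigma_i+\sum_{i<j}\frac{\sigma_i^3-\sigma_j^3}{\sigma_i^2-\sigma_j^2}\Big]\le2N\,\mathbb E\sum_i\sigma_i .$$
The inequality holds because each quotient is at most $\sigma_i+\sigma_j$. This proves the first claim.

Given $\sigma_2,\dots,\sigma_N$, the density of $\sigma_1$ is proportional to $|q(x)|e^{-\eta x}$, where $q$ is even and monic of degree $2N-2$. By the Korkin–Zolotarev theorem, a monic polynomial of degree $d$ has $L^1[-1,1]$ norm at least $2^{1-d}$. After rescaling,
$$\int_0^{1/2}|q(x)|e^{-\eta x}dx\ge8\cdot16^{-N}e^{-\eta/2}.$$
If $x\ge\max\{1,\sigma_2,\dots,\sigma_N\}$, then $|q(x)|\le x^{2N}\le e^{2N(x-1)}$. For $\eta\ge6N$, this range contributes at most $e^{-\eta}/(4N)$ to the unnormalized integral. Summing over the $N$ choices of the largest singular value gives
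$$\Pr(\|Z\|_2>1)\le16^Ne^{-\eta/2}/32\le1/32.\qquad∎$$

### A.2 Proof of Theorem 4

**Part (a):** Let $N'=\lfloor N/2\rfloor$ and $k=\lfloor(r^2T/(27N^2))^{1/3}\rfloor\le N'$. Let $\Xi$ be a uniform $N'\times k$ sign matrix. Use one episode for each entry, with
$$\phi_{ij}=(e_i+e_{N'+j})/\sqrt2,\qquad y_{ij}=\Xi_{ij}.$$
Let $K$ be the least odd integer at least $21k^2N/r^2$, and put $\mu=9/(2\sqrt K)$.

For an absolute $C_0\ge1$, the event $\|\Xi\|_2\le C_0\sqrt N$ has probability at least $1/2$ [20, Theorem 4.4.5]. On this event, set $L_{i,N'+j}=\mu\Xi_{ij}$ and all other entries to zero. Otherwise set $L=0$.

For large $C$ we have $k\ge C_0r$. Thus $\|L\|_*\le\mu k\sqrt N\le r$ and $\|L\|_2\le C_0r/k\le1$. The episodes take at most $13k^3N^2/r^2\le T$ periods.

On the event above, $b_{ij}=y_{ij}/4$. Lemma 3(a) gives $\mathbb E\log W(L)\ge N'k/32$. Lemma 3(b) and Jensen's inequality give $\mathbb E\log\hat W\le0$. This proves (a).

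**Part (b):** Let $k=\lfloor(T/(500N^2))^{1/3}\rfloor$ and $K=500k^2N$. Fix $A\in\Omega_1$. For each $i\le N$ and $j\le k$, use $K$ periods with $S=e_i$ and $R=\pm\rho e_j$. Choose the signs to have average within $1/K$ of $\rho A_{ij}$.

Over these periods, the log gain of $L\in2\Omega$ is a function $f(\rho L_{ij})$. It satisfies $|f'(\rho A_{ij})|\le2$, and $f''\le-2K/3$ on $[-2\rho,2\rho]$. With $\Delta=\rho(L_{ij}-A_{ij})$,
$$f(\rho L_{ij})-f(\rho A_{ij})\le2|\Delta|-K\Delta^2/3\le6/K-K\Delta^2/6 .$$
The definition of regret therefore implies
$$F(A):=\int\exp\Big(-\frac K{500}\sum_{i\le N,\,j\le k}(L_{ij}-A_{ij})^2\Big)d\pi(L)\ge e^{-\operatorname{Reg}(\Omega_1)-6Nk/K}.$$
By Prékopa's theorem, $F$ is log-concave. The inequality thus extends to $\Omega_1^*$, which contains $\Xi/(k\sqrt N)$ for every $N\times k$ sign matrix $\Xi$, padded with zeros.

Sum over all $\Xi$, using $e^{-(x-1)^2}+e^{-(x+1)^2}\le1+e^{-1}$ in each entry. We obtain
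$$\operatorname{Reg}(\Omega_1)\ge Nk\Big(\log\frac2{1+e^{-1}}-\frac6K\Big)\ge\frac{Nk}3.\qquad∎$$

### A.3 Remaining Entries of Table 1

**Lower bounds with unlimited time.** Repeat A.2(a) with $j\le N'$ fair labels and $\mu=9/(2\sqrt K)$. Each construction below gives regret at least $j/16$.

For general markets, take $\phi_i=(e_i+e_N)/\sqrt2$ and $L=\mu(\sum_iy_ie_i)e_N^\top$. This lies in $\Omega_1$ if $K\ge21j$, so $j$ can be of order $\min\{\sqrt T,N\}$.

For balanced markets, take $\phi_i=(e_i+e_{N'+i})/\sqrt2$ and $L=\mu(\sum_iy_ie_i)(\sum_ie_{N'+i})^\top$. It suffices that $21j^2\le K\le T/N-2$, so $j$ can be of order $\min\{\sqrt{T/N},N\}$.

**Bound (2).** Let $g_t=R_{t+1}/(1+w_t^\top R_{t+1})$, and let $H_t$ be the symmetric dilation of $S_tg_t^\top$. For $0<\lambda\le4$, normalize $\exp\big(\sum_{s<t}(\lambda H_s-\lambda^2H_s^2)\big)$ to a matrix $X_t$ of trace one. Use twice its upper-right block as the position, which lies in $\Omega_1^*$.

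Concavity of the logarithm, the Golden–Thompson inequality, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$ give, for $L\in\Omega_1^*$,
$$\log\frac{W(L)}{\hat W}\le\lambda_{\max}\Big(\sum_tH_t\Big)-\sum_t\operatorname{tr}(X_tH_t)\le\lambda\Big\|\sum_tH_t^2\Big\|_2+\frac{\log(2N)}\lambda .$$
On balanced markets, $\|\sum_tH_t^2\|_2\le T/(64N)$. Optimizing $\lambda$ proves (2).

### A.4 Proof of Theorem 7

Choose $\beta\in(1/2,\gamma)$ and $\tau'\in(\tau,2-1/\beta)$. For each large $d$, set
$$N=2\lceil e^{d^\beta}\rceil,\qquad k=\lceil e^{(\log N)^{\tau'}}\rceil,\qquad D=\lceil\sqrt{d\log(4k)}\rceil .$$
Then $k=N^{o(1)}$ and $d^{O(D)}=N^{o(1)}$.

**Linear decoding.** As in [23], we interpolate parity near the mean. Let $|s|$ be the Hamming weight of the secret, let $z_0=\lceil|s|/2\rceil-D$, and define
$$p_s(x):=(-1)^{z_0}\sum_{j=0}^{2D}(-2)^j\binom{s^\top x-z_0}j .$$
By the binomial theorem, $p_s(x)=(-1)^{s^\top x}$ whenever $s^\top x$ is within $D$ of $|s|/2$. By Hoeffding's inequality, this fails with probability at most $1/(2k)$.

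On the cube, $p_s$ has degree at most $2D$, and $|p_s|\le B$ for some $B=d^{O(D)}$ independent of $s$. Let $\psi(x)\in\{\pm1\}^{N_0}$ list the Walsh characters of degree at most $2D$, so $N_0=N^{o(1)}$. Then $p_s(x)=v_s^\top\psi(x)$, where $\|v_s\|\le B$ by Parseval's identity.

**Switching off errors.** Divide $m=kN/2$ samples into $N/2$ groups of size $k$. A sample $(x,y)$ in group $j$ generates an episode with label $y$ and vector
$$\phi=\big(e_j,\ \psi(x)/\sqrt{N_0}\big)/\sqrt2,\qquad e_j\in\mathbb R^{N/2},$$
padded with zeros. Let $K$ be the least odd integer at least $13B^2NN_0$. The episodes take $N^{2+o(1)}\le T$ periods.

Call a group *clean* if $p_s$ equals the parity on all its inputs. This has probability at least $1/2$ and is independent of the label noise. Let $q\in\{0,1\}^{N/2}$ indicate the clean groups, and put
$$L:=\frac{18\sqrt{N_0}}{5\sqrt K}\,(q,0)(0,v_s)^\top\in\Omega_1 .$$
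Then $b=q_j(-1)^{s^\top x}/5$. By Lemma 3(a),
$$\mathbb E\log W(L)\ge\frac m2\Big(\frac12\cdot\frac45\cdot\frac15-\frac1{25}\Big)=\frac m{50}.$$

If the theorem failed, some efficient strategy would have regret $o(m)$, and hence $\mathbb E\log\hat W\ge m/100$. Accept when $\log\hat W\ge m/200$. By Lemma 3(c), this test has constant power. On uniform samples it accepts with probability at most $e^{-m/200}$, by Lemma 3(b). Its running time is $N^{O(1)}\le2^{d^\gamma}$, contradicting Assumption B($\gamma$). ∎

### A.5 Proof of Theorem 8(c)

We use the correlation method of [14, 21]. Let $Q=\mathcal N(0,I_n)$, let $\Lambda_u=dP_u/dQ$, and let $\mathsf h_j$ be the orthonormal Hermite polynomials. Then
$$\chi(u,u'):=\mathbb E_Q(\Lambda_u-1)(\Lambda_{u'}-1)=\sum_{j\ge1}(1-1/n)^j\,\big(\mathbb E\,\mathsf h_j(s)\big)^2\,(u^\top u')^j,$$
where $s$ is a fair sign. The odd terms and the term $j=2$ vanish. Cramér's inequality $|\mathsf h_j(x)|\le1.09e^{x^2/4}$ gives $\mathsf h_j(1)^2\le2$. Hence $0\le\chi\le2n$, and $\chi\le4\lambda^4$ whenever $|u^\top u'|\le\lambda\le1/2$. For uniform $u'$, we also have $\Pr(|u^\top u'|>\lambda)\le2e^{-n\lambda^2/2}$.

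**Answering the queries.** Put $m=n^{2-\varepsilon}$. After averaging over $x'$, a query is a function $f(x)\in[0,1]$. Write $p_u=\mathbb E_{P_u}f$ and $p=\mathbb E_Qf$. Let $A$ be the set of $u$ with $p_u-p>\sqrt{p(1-p)/(3m)}$, and suppose its measure $|A|$ is positive. Averaging over $A$ and applying the Cauchy–Schwarz inequality gives
$$\frac1{3m}\le\mathbb E[\chi(u,u')\mid u,u'\in A]\le4\lambda^4+\frac{4ne^{-n\lambda^2/2}}{|A|}.$$
Taking $\lambda^4=1/(24m)$ yields $|A|\le24nm\,e^{-n/(10\sqrt m)}$. The same bound holds for downward deviations.

Outside these two sets, $\Delta=|p_u-p|$ satisfies $3m\Delta^2\le p_u(1-p_u)+\Delta$. Thus either $\Delta\le1/m$ or $\Delta^2\le p_u(1-p_u)/m$, so $p$ is a valid answer.

Fix the learner's random seed and answer every query with its mean under $Q$. By a union bound, these answers are all valid for a $1-o(1)$ fraction of directions. The resulting map $w$ does not depend on $u$.

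**A fixed map has vanishing Sharpe ratio.** For $J=\lceil n^{1/4}\rceil$ samples, the $\chi^2$-divergence of $\mathbb P$ from $\mathbb Q$ is
$$\mathbb E(1+\chi(u,u'))^J-1\le(1+4/n)^J-1+2(1+2n)^Je^{-\sqrt n/2}\to0 .$$
Therefore test (8), applied to the fixed map $w$, accepts with probability $o(1)$ under $\mathbb P$, uniformly in $w$. It accepts with probability $1-o(1)$ for every $u$ with $\mathrm{SR}\ge\delta$. Such directions consequently have measure $o(1)$. Averaging over the seed completes the proof. ∎
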